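# Strong convergence of the stress in Uzawa algorithms for periodic plane Bingham flow

Claude

*Autonomous unpublished manuscript*

**Abstract**

In function space, the classical theory of Uzawa algorithms for variational inequalities of the second kind gives only weak convergence of the multipliers. We consider plane creeping flow of a Bingham fluid with periodic boundary conditions, driven by a square integrable force whose curl is a finite measure, and prove that the multipliers, and hence the stresses, converge in norm. The result covers the exact and inexact Uzawa algorithms, under the parameter restrictions of Cheng and Han, and the augmented Lagrangian algorithm ALG2. Neither uniqueness of the stress nor regularity of the rigid zones is assumed. With Dirichlet conditions, the same conclusion holds on every interior subdomain surrounded by a layer in which the shear rate is bounded away from zero.

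*Keywords:* Uzawa algorithm; Inexact Uzawa algorithm; Variational inequality of the second kind; Bingham fluid; Strong convergence

## 1. Introduction

The slow flow of a Bingham fluid is a basic example of a variational inequality of the second kind [8,13,14]. Its solution has two parts, a velocity and a stress. The fluid moves rigidly wherever the stress is below the yield limit, and computed stresses are routinely used to locate these rigid zones.

Let $\Omega$ be a two-dimensional flat torus or a bounded Lipschitz domain in $\mathbb R^2$. We identify $\mathbb R^2$ with $\mathbb C$ and write
$$a\cdot b=\operatorname{Re}(\bar ab),\qquad a\times b=\operatorname{Im}(\bar ab),\qquad \partial=\partial_1-i\partial_2,\qquad \bar\partial=\partial_1+i\partial_2 .$$
The inner product and norm of $L^2(\Omega)^2$ are $(\cdot,\cdot)$ and $\|\cdot\|$. For a vector field $v$ we have $\partial v=\operatorname{div}v+i\operatorname{curl}v$. The strain rate of a divergence-free field is represented by
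$$\mathscr Lv=\bar\partial v=(\partial_1v_1-\partial_2v_2)+i(\partial_1v_2+\partial_2v_1),$$
and $|\mathscr Lv|$ is the shear rate. For such fields,
$$\partial\mathscr Lv=i\bar\partial\operatorname{curl}v,\qquad \operatorname{Re}\partial^2\mathscr Lv=0. \tag{1.1}$$
If $w\in H^1(\Omega)^2$ is periodic or vanishes on the boundary, then
$$\|\nabla w\|=\|\partial w\|=\|\bar\partial w\|. \tag{1.2}$$

Let $V$ consist of the divergence-free fields in $H^1(\Omega)^2$ with zero mean (periodic case) or zero trace (Dirichlet case). The Dirichlet data are given by a divergence-free field $u_D\in H^1(\Omega)^2$; in the periodic case $u_D=0$. We choose units in which the viscosity and the yield stress equal one, take $f\in L^2(\Omega)^2$, and set
$$a(u,v)=(\mathscr Lu,\mathscr Lv),\qquad j(v)=\int_\Omega|\mathscr Lv|\,dx,\qquad l(v)=(f,v),\qquad \|v\|_V=\|\mathscr Lv\|.$$
The velocity is the unique solution of
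$$u\in u_D+V,\qquad a(u,v-u)+j(v)-j(u)\ge l(v-u)\quad\forall v\in u_D+V. \tag{1.3}$$

Let $\Lambda=\{\mu\in L^2(\Omega)^2:|\mu|\le1\text{ a.e.}\}$ and $\mathscr P_\Lambda\mu=\mu/\max(1,|\mu|)$. We denote by $S$ the set of multipliers, that is, of all $z\in\Lambda$ such that
$$z\cdot\mathscr Lu=|\mathscr Lu|\ \text{ a.e.},\qquad a(u,v)+(z,\mathscr Lv)=l(v)\quad\forall v\in V. \tag{1.4}$$
This set is non-empty, closed and convex [8,13]. Each $z\in S$ gives a deviatoric stress $\tau=\mathscr Lu+z$, whose divergence is $\partial\tau$. Taking $v=i\bar\partial\varphi$ with a real test function $\varphi$, we find
$$\operatorname{curl}\partial\tau=\operatorname{Im}\partial^2\tau=-\operatorname{curl}f. \tag{1.5}$$
In general $S$ is not a single point, and it need not be compact (Example 4.1).

Uzawa's algorithm was applied to Bingham fluids by Céa and Glowinski [5]. For this algorithm and for the augmented Lagrangian algorithm ALG2, the classical theorems give strong convergence of the velocities and weak convergence of the multipliers [9,13,14]. Cheng and Han [6] showed, for discretized problems, that the velocities still converge when the linear system in each step is solved inexactly. Treskatis, Moyers-González and Price [19] improved the rate for the velocity by acceleration. These results do not say whether the stresses converge in norm in the rigid zones, and to our knowledge this has remained open for incompressible plane flow. The abstract theory cannot settle it: Uzawa's algorithm is a projected gradient method, and such methods can fail to converge in norm in a Hilbert space [17]. Compactness on a fixed mesh does not help either, since it gives no control as the mesh is refined.

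We prove norm convergence on a set $D\subset\Omega$ under the following assumption.

**Assumption (A).** The force $f$ belongs to $L^2(\Omega)^2$, the distribution $\operatorname{curl}f$ is a finite measure, and one of the following holds.

(i) $\Omega$ is a torus and $D=\Omega$.

(ii) $\Omega$ is a bounded Lipschitz domain, $D\Subset\Omega$ is a smooth open set, and $|\mathscr Lu|\ge c_0>0$ a.e. in a neighbourhood of $\partial D$.

In case (i) nothing is assumed about the solution. In case (ii) nothing is assumed about it inside the layer around $\partial D$. We do not treat rigid zones attached to a no-slip wall or three-dimensional flows, and we obtain no rate of convergence.

The main step is Theorem 2.3. Under (A), it shows that almost every point of $D$ at which some stress is below the yield limit has a neighbourhood on which some stress is uniformly below it. The partial regularity theory of plasticity [1,10] gives statements of this kind from bounds on the displacement. Here the corresponding field is a regularized velocity divided by the regularization parameter, and it has no uniform bound. We therefore prove an estimate for the strain gradient that is localized in the *values of the vorticity* and requires no such bound (Lemma 3.3).

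Section 2 contains the algorithms and their convergence. Section 3 proves Theorem 2.3, and Section 4 gives examples, including a rectangle with free-slip walls.

## 2. Inexact Uzawa algorithms

Let $b_n$ be symmetric bilinear forms on $V$ such that
$$a(v,v)\le b_n(v,v)\le\kappa\,a(v,v)\quad\forall v\in V. \tag{2.1}$$
They may depend on the iterates. This is the form to which Cheng and Han [6] reduce both their linear and their non-linear algorithm. The choice $b_n=a$ gives the exact Uzawa algorithm.

**Algorithm 2.1.** Choose $\lambda^0\in\Lambda$ and $u^0\in u_D+V$. For $n\ge0$, determine $u^{n+1}\in u_D+V$ and $\lambda^{n+1}$ from
$$b_n(u^{n+1}-u^n,v)=l(v)-a(u^n,v)-(\lambda^n,\mathscr Lv)\quad\forall v\in V,$$
$$\lambda^{n+1}=\mathscr P_\Lambda(\lambda^n+\rho\mathscr Lu^{n+1}).$$

**Theorem 2.2.** *Assume* (A) *and* (2.1), *with $1\le\kappa<5$ and $0<\rho<(5-\kappa)/2$. Then $\|u^n-u\|_V\to0$, and there is $\lambda\in S$ such that $\lambda^n\rightharpoonup\lambda$ in $L^2(\Omega)^2$ and*
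$$\lim_{n\to\infty}\|\lambda^n-\lambda\|_{L^q(D)}=0,\qquad 1\le q<\infty. \tag{2.2}$$
*In particular, the stresses $\mathscr Lu^n+\lambda^n$ converge in $L^2(D)^2$.*

The proof uses two results. The first does not involve the algorithm and is proved in Section 3.

**Theorem 2.3.** *Assume* (A). *There are an open set $O\subset D$, possibly empty, and a multiplier $z^\circ\in S$ such that*

(a) *$\|z^\circ\|_{L^\infty(K)}<1$ for every compact set $K\subset O$;*

(b) *every $z\in S$ satisfies $|z|=1$ a.e. in $D\setminus O$.*

The second is a compactness lemma with $L^1$ errors, in the spirit of the div–curl lemma of [7].

**Lemma 2.4.** *Let $B$ be a disc and let $q^n,g^n,W^n\in L^2(B)^2$. Suppose that $q^n$ converges weakly in $L^2$, that $g^n$ and $W^n$ converge in $L^1$, and that the distributions*
$$\operatorname{Im}\partial^2(q^n-g^n),\qquad \operatorname{Re}\partial^2(q^n+W^n)$$
*do not depend on $n$. Then $q^n$ converges in measure on $B$.*

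**Proof.** Write $q=q^n-q^k$, $g=g^n-g^k$ and $W=W^n-W^k$, and extend $g,W$ by zero. The hypotheses give
$$\partial^2q=\tfrac12\partial^2(g-W)-\tfrac12\bar\partial^2\,\overline{(g+W)}\quad\text{in }B.$$
Let $T=\bar\partial^2\partial^{-2}$ on $\mathbb R^2$. Its symbol is smooth away from the origin and homogeneous of degree zero. Thus $T$ is of weak type $(1,1)$, and its adjoint maps test functions to bounded functions. The function
$$h=q-\tfrac12(g-W)+\tfrac12T\,\overline{(g+W)}$$
satisfies $\partial^2h=0$ in $B$. As $n,k\to\infty$, the last two terms tend to zero both in measure and in distributions. Hence $h\to0$ in distributions. Since $\partial^2$ is elliptic, $h\to0$ locally uniformly in $B$. Therefore $q^n$ is a Cauchy sequence in measure. □

**Proof of Theorem 2.2.** We begin with the energy argument of [6], keeping the terms produced by the projection. Fix $z\in S$ and put
$$e^n=u^n-u,\qquad w^{n+1}=\lambda^n+\rho\mathscr Lu^{n+1}-\lambda^{n+1}.$$
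Then $\lambda^n\cdot w^n=|w^n|$ for $n\ge1$, and
$$(\lambda^n-z,\mathscr Lv)=b_n(e^n-e^{n+1},v)-a(e^n,v)\quad\forall v\in V. \tag{2.3}$$
Since $0\le b_n-a\le(\kappa-1)a$, the choice $v=e^{n+1}$ gives
$$(\lambda^n-z,\mathscr Le^{n+1})=(b_n-a)(e^n-e^{n+1},e^{n+1})-\|e^{n+1}\|_V^2\le\frac{\kappa-1}4\|e^n\|_V^2-\|e^{n+1}\|_V^2 .$$
Now take the squared norm of both sides of
$$(\lambda^{n+1}-z)+(w^{n+1}-\rho\mathscr Lu)=\lambda^n-z+\rho\mathscr Le^{n+1}.$$
With $t_n=\|\lambda^n-z\|^2+\frac12\rho(\kappa-1)\|e^n\|_V^2$, we obtain
$$t_{n+1}+\rho\Big(\frac{5-\kappa}2-\rho\Big)\|e^{n+1}\|_V^2+2\int_\Omega\big(|w^{n+1}|-z\cdot w^{n+1}\big)dx+2\rho(z-\lambda^{n+1},\mathscr Lu)\le t_n. \tag{2.4}$$
All terms are non-negative. Hence $e^n\to0$, $(z-\lambda^n,\mathscr Lu)\to0$, and $\|\lambda^n-z\|$ converges.

Let $\Pi$ be the orthogonal projection onto $\mathscr LV$. By (2.3), $g^n:=\Pi(\lambda^n-z)$ tends to zero in $L^2$. Every weak cluster point of $\lambda^n$ therefore satisfies (1.4). Since $\|\lambda^n-z\|$ converges for each $z\in S$, Opial's lemma shows that $\lambda^n\rightharpoonup\lambda$ for some $\lambda\in S$.

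Take $O$ and $z^\circ$ from Theorem 2.3. On $D\setminus O$ we have $|\lambda|=1$, so
$$\int_{D\setminus O}|\lambda^n-\lambda|^2dx\le2\int_{D\setminus O}(\lambda-\lambda^n)\cdot\lambda\,dx\to0 .$$
Let $B\Subset O$ be a disc. Summing (2.4) with $z=z^\circ$ gives $\sum_n\|w^n\|_{L^1(B)}<\infty$. Thus $W^n=w^1+\dots+w^n$ converges in $L^1(B)^2$. Moreover,
$$\lambda^n+W^n=\lambda^0+\rho\sum_{k=1}^n\mathscr Lu^k,\qquad \lambda^n-g^n-z\perp\mathscr LV .$$
By (1.1), and by the test functions used for (1.5), Lemma 2.4 applies with $q^n=\lambda^n$. So $\lambda^n$ converges in measure on $B$. The sequence is uniformly bounded, so its limit is $\lambda$. Countably many such discs cover $O$, and (2.2) follows. □

The same reasoning applies to ALG2 [9], which we write in the following form.

**Algorithm 2.5.** Choose $\tau^0,\gamma^0\in L^2(\Omega)^2$. For $n\ge0$, determine $u^{n+1}\in u_D+V$ from
$$\big(\tau^n+\rho(\mathscr Lu^{n+1}-\gamma^n),\mathscr Lv\big)=l(v)\quad\forall v\in V,$$
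and set
$$y^{n+1}=\tau^n+\rho\mathscr Lu^{n+1},\quad \lambda^{n+1}=\mathscr P_\Lambda y^{n+1},\quad \gamma^{n+1}=\frac{y^{n+1}-\lambda^{n+1}}{1+\rho},\quad \tau^{n+1}=\lambda^{n+1}+\gamma^{n+1}.$$

**Theorem 2.6.** *Assume* (A) *and let $\rho>0$. Then the conclusions of Theorem 2.2 hold for Algorithm 2.5, and $\tau^n\to\mathscr Lu+\lambda$ in $L^2(D)^2$.*

**Proof.** Fix $z\in S$. For $n\ge1$ put $\tilde\tau^n=\tau^n-\mathscr Lu-z$, $\tilde\gamma^n=\gamma^n-\mathscr Lu$ and $\tilde y^n=\tilde\tau^n+\rho\tilde\gamma^n$. The algorithm gives
$$\rho\mathscr L(u^{n+1}-u)=-\Pi(\tilde\tau^n-\rho\tilde\gamma^n),\qquad 2\tilde y^{n+1}=\tilde y^n+(I-2\Pi)(\tilde\tau^n-\rho\tilde\gamma^n).$$
As $I-2\Pi$ is an isometry, the parallelogram law yields
$$\|\tilde y^{n+1}\|^2+\rho^2\|\mathscr Lu^{n+1}-\gamma^n\|^2+2\rho(\tilde\tau^n,\tilde\gamma^n)=\|\tilde y^n\|^2,$$
where
$$(\tilde\tau^n,\tilde\gamma^n)=\|\tilde\gamma^n\|^2+\int_\Omega(|\gamma^n|-z\cdot\gamma^n)\,dx+(z-\lambda^n,\mathscr Lu).$$
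These three terms are non-negative, and hence summable. It follows that $\gamma^n\to\mathscr Lu$, $u^n\to u$ and $\Pi(\lambda^n-z)\to0$, and that $\|\lambda^n-z\|$ converges. The rest of the preceding proof now applies with $W^n=\gamma^n+\rho\sum_{k=1}^n\gamma^k$, because $\lambda^n+W^n=\tau^0+\rho\sum_{k=1}^n\mathscr Lu^k$. □

**Remark 2.7.** Assume (A), $u_D=0$ and $0<\rho<2$. Let $V_h\subset V$ be finite element spaces such that $\operatorname{dist}(v,V_h)\to0$ for each $v\in V$. Let $\lambda_h^n$ be the exact Uzawa iterates on $V_h$, started from $\lambda^0$. By Galerkin convergence and induction, $\lambda_h^n\to\lambda^n$ in $L^2$ for each $n$. Hence
$$\lim_{n\to\infty}\lim_{h\to0}\|\lambda_h^n-\lambda\|_{L^2(D)}=0 .$$
Thus a prescribed $L^2(D)$ accuracy of the stress is reached with one and the same number of iterations on all sufficiently fine meshes.

## 3. The stress in the rigid zones

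Assumption (A) is in force throughout this section. We use a regularization only as a tool for the proof. It is that of Bercovier and Engelman [3], made linear near the origin:
$$\psi_0(m)=\frac{m}{\sqrt{1+\max(1,m)^2}},\qquad \Phi(E)=\int_0^{|E|}\psi_0(m)\,dm,\qquad \zeta=\nabla\Phi .$$
The map $\zeta$ is a monotone, 1-Lipschitz homeomorphism of $\mathbb C$ onto the open unit disc. The conjugate function $\Phi^*$ is therefore strongly convex with modulus one. It is bounded on the closed unit disc, since $1-\psi_0$ is integrable on $(0,\infty)$.

For $0<\varepsilon\le1$, let $u_\varepsilon$ minimize $\frac12a(v,v)+\varepsilon\int_\Omega\Phi(\mathscr Lv/\varepsilon)\,dx-l(v)$ over $u_D+V$. Put
$$E=\frac{\mathscr Lu_\varepsilon}\varepsilon,\qquad \omega=\frac{\operatorname{curl}u_\varepsilon}\varepsilon,\qquad m=|E|,\qquad z_\varepsilon=\zeta(E),\qquad \tau_\varepsilon=\mathscr Lu_\varepsilon+z_\varepsilon .$$
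Then $(\tau_\varepsilon,\mathscr Lv)=l(v)$ for $v\in V$. Writing $E=me^{i\theta}$ and $\psi(m)=\psi_0(m)+\varepsilon m$, we have
$$\tau_\varepsilon=\psi(m)e^{i\theta},\qquad \partial E=i\bar\partial\omega,\qquad \operatorname{curl}\partial\tau_\varepsilon=-\operatorname{curl}f. \tag{3.1}$$

The first lemma collects standard facts. The selection of a multiplier in the limit is an instance of the principle in [2].

**Lemma 3.1.** *The fields $u_\varepsilon$ are bounded in $H^2_{\rm loc}(\Omega)^2$, and $\|u_\varepsilon-u\|_V\to0$. Along a sequence $\varepsilon\to0$, the fields $z_\varepsilon$ converge in $L^2$ and a.e. to some $z^*\in S$. Every $z\in S$ satisfies $|z|=1$ a.e. on $\{|z^*|=1\}$.*

**Proof.** Let $z\in S$. Test the difference of the equilibrium equations with $u_\varepsilon-u$, and use that $E$ is a subgradient of $\Phi^*$ at $z_\varepsilon$. This gives
$$\frac{\|u_\varepsilon-u\|_V^2+(z-z_\varepsilon,\mathscr Lu)}{\varepsilon}=(z-z_\varepsilon,E)\le\int_\Omega\big(\Phi^*(z)-\Phi^*(z_\varepsilon)\big)dx-\tfrac12\|z-z_\varepsilon\|^2. \tag{3.2}$$
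Both terms in the numerator are non-negative, so they tend to zero. Hence a weak limit $z^*$ of $z_\varepsilon$ belongs to $S$. Taking $z=z^*$ and using weak lower semicontinuity, we get strong convergence, and then a.e. convergence along a subsequence.

By (3.2), $(z-z_\varepsilon,E)\ge0$. Thus
$$\int_\Omega(1-|z|)\,m\,dx\le\int_\Omega(1-\psi_0(m))\,m\,dx\le|\Omega|.$$
On $\{|z^*|=1\}$ we have $m\to\infty$ a.e. Fatou's lemma gives $|z|=1$ a.e. on this set.

For the $H^2$ bound, write $u_\varepsilon=i\bar\partial\varphi$ on a disc. Let $\eta$ be a cut-off function in that disc, $D_h$ a difference quotient, and $N=\|\eta^2D_h\mathscr Lu_\varepsilon\|$. By (1.2), $\|\eta^2\nabla D_hu_\varepsilon\|\le N+C$. The field $v=i\bar\partial(\eta^4D_h\varphi)$ therefore satisfies
$$\mathscr Lv=\eta^4D_h\mathscr Lu_\varepsilon+R,\qquad \|\nabla R\|+\|\nabla v\|\le C(N+1).$$
Test the equation with $D_{-h}v$. The monotonicity of $\zeta$ gives
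$$N^2\le\|\tau_\varepsilon\|\,\|\nabla R\|+\|f\|\,\|\nabla v\|\le C(N+1),$$
with $C$ independent of $h$ and $\varepsilon$. □

Next we construct two functions of the vorticity and the shear rate. As with Lax's entropy pairs [18], they are obtained from a linear hyperbolic system in the state variables. For $m>1$ we have $\psi-m\psi'=m^3(1+m^2)^{-3/2}$. Hence
$$c(m)=\sqrt{1-m\psi'/\psi}\in(0,1),$$
and the function $\ell=c\psi=\sqrt{\psi(\psi-m\psi')}$ is positive and increasing. Both $c$ and $\ell$ extend smoothly to $[1,\infty)$.

**Lemma 3.2.** *Let $t\in\mathbb R$ and $H(\omega)=\tanh(\omega-t)$. There are continuous functions $F(\omega,m)$ and $G(\omega,m)$, with $F=H$ and $G=0$ for $m\le1$, which are $C^1$ for $m\ge1$ and satisfy there*
$$G_\omega=\psi F_m,\qquad G_m=(\psi-m\psi')F_\omega, \tag{3.3}$$
$$|F|\le1,\qquad |G|\le\psi,\qquad h+\frac{|F_m|}{c}\le F_\omega\le1,\qquad\text{where } h=\min_{|s-\omega|\le m}H'(s). \tag{3.4}$$

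**Proof.** Put $k=\ell'/(2\ell)\ge0$. For $m\ge1$ consider the system
$$\partial_mR_\pm=\pm c\,\partial_\omega R_\pm+k(R_\mp-R_\pm),\qquad R_\pm(\omega,1)=H(\omega).$$
Its integral form is
$$R_\pm(\omega,m)=e^{-\int_1^mk}H\Big(\omega\pm\int_1^mc\Big)+\int_1^mk(\mu)e^{-\int_\mu^mk}R_\mp\Big(\omega\pm\int_\mu^mc,\ \mu\Big)d\mu .$$
The weights on the right are non-negative and have total mass one. Successive substitution gives a $C^1$ solution in which $R_\pm(\cdot,m)$ is the convolution of $H$ with a probability measure supported in $[-m,m]$. Consequently $|R_\pm|\le1$ and $h\le\partial_\omega R_\pm\le1$. Set
$$F=\tfrac12(R_++R_-),\qquad G=\tfrac\ell2(R_+-R_-).$$
Then $F_m=\frac c2\partial_\omega(R_+-R_-)$ and $G_m=c\ell F_\omega$. These identities give (3.3) and (3.4). □

The following lemma is the central estimate. Formally, in perfect plasticity, the identity behind it combines the Hencky and Geiringer relations along slip lines [16].

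**Lemma 3.3.** *Let $K\subset D$ be compact and $M\ge1$. There is a constant $C$ such that, for all small $\varepsilon$,*
$$\sup_{t\in\mathbb R}\int_{K\cap\{m\le M,\ |\omega-t|\le M\}}|\nabla E|^2dx\le C. \tag{3.5}$$

**Proof.** Fix $t$ and evaluate $F,G$ at $(\omega(x),m(x))$. Define
$$Q=\nabla F\times\partial\tau_\varepsilon-\nabla G\times\nabla\theta,$$
where the second term is zero on $\{m\le1\}$. On $\{m>1\}$, $\nabla\theta$ means $(E_1\nabla E_2-E_2\nabla E_1)/m^2$.

*Step 1: a pointwise lower bound.* On $\{m\le1\}$, (3.1) gives $\partial\tau_\varepsilon=(2^{-1/2}+\varepsilon)\,i\bar\partial\omega$. Thus
$$Q=(2^{-1/2}+\varepsilon)H'(\omega)|\nabla\omega|^2 .$$

At a point where $m>1$, rotate the axes so that $\theta=\pi/2$ at that point. This does not change $Q$. Put
$$(X_+,Y_+)=(\partial_1m,\partial_2\theta),\qquad (X_-,Y_-)=(-\partial_2m,\partial_1\theta).$$
From (3.1),
$$\nabla\omega=(X_++mY_+,\ X_-+mY_-),\qquad \partial\tau_\varepsilon=(-\psi'X_--\psi Y_-,\ \psi'X_++\psi Y_+).$$
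Writing $X,Y$ for $X_\pm,Y_\pm$ in the sums, and then using (3.3), we obtain
$$\begin{aligned}
Q&=\sum_\pm\Big[F_\omega(X+mY)(\psi'X+\psi Y)\pm F_mX(\psi'X+\psi Y)\mp G_\omega(X+mY)Y-G_mXY\Big]\\
&=\sum_\pm\Big[\psi'(F_\omega\pm F_m)X^2+2m\psi'F_\omega XY+m\psi(F_\omega\mp F_m)Y^2\Big].
\end{aligned}$$
Split $F_\omega=N+h$. By (3.4), the two quadratic forms with $N$ in place of $F_\omega$ have non-negative diagonal entries and determinant $m\psi\psi'(c^2N^2-F_m^2)\ge0$. They are therefore non-negative, and the remaining part gives
$$Q\ge h\big(\psi'|\nabla\omega|^2+m(\psi-m\psi')|\nabla\theta|^2\big).$$

In particular, $Q\ge0$ a.e. in $\Omega$. Since $|\nabla m|\le|\nabla\omega|+m|\nabla\theta|$, we also have
$$Q\ge c_M\big(|\nabla\omega|^2+1_{\{m>1\}}|\nabla E|^2\big)\quad\text{on }\{m\le2M,\ |\omega-t|\le2M\}, \tag{3.6}$$
where $c_M>0$ depends only on $M$.

*Step 2: an upper bound for the integral.* By Lemma 3.2, $F$ and $GE/m^2$ are Lipschitz functions of $(\omega,E)$. As functions of $x$ they thus belong to $H^1_{\rm loc}$. It follows that $\operatorname{curl}(G\nabla\theta)=\nabla G\times\nabla\theta$ in distributions. Let $0\le\eta\le1$ be Lipschitz with compact support in $\Omega$. Then
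$$\int\eta Q\,dx=\int\nabla(\eta F)\times\partial\tau_\varepsilon\,dx-\int\nabla\eta\times(F\,\partial\tau_\varepsilon-G\nabla\theta)\,dx .$$
Mollifying $\eta F$ and using (3.1), we bound the first term by $|\operatorname{curl}f|(\Omega)$. Also $|G\nabla\theta|\le|\nabla\tau_\varepsilon|$, because $|G|\le\psi$. Hence
$$\int\eta Q\,dx\le|\operatorname{curl}f|(\Omega)+3\int|\nabla\eta|\,|\nabla\tau_\varepsilon|\,dx. \tag{3.7}$$
We claim that, uniformly in $t$ and small $\varepsilon$,
$$\int_DQ\,dx\le C. \tag{3.8}$$
In case (i), take $\eta=1$.

In case (ii), consider the parallel curves $\Gamma_\sigma=\{\operatorname{dist}(x,D)=\sigma\}$, $0<\sigma<\sigma_0$, in a thin layer where $|\mathscr Lu|\ge c_0$. By Lemma 3.1, the functions $\beta_\varepsilon=(c_0-|\mathscr Lu_\varepsilon|)_+$ tend to zero in $L^2$ of this layer. By Fubini's theorem and the $H^2$ bound, for each $\varepsilon$ there is a set of values $\sigma$ of positive measure on which
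$$\int_{\Gamma_\sigma}|\nabla\mathscr Lu_\varepsilon|^2ds\le C,\qquad \int_{\Gamma_\sigma}\beta_\varepsilon^2\,ds=o(1).$$
One-dimensional interpolation shows that $|\mathscr Lu_\varepsilon|\ge c_0/2$ on these curves when $\varepsilon$ is small. Since $|D\zeta(E)|\le1/|E|$, we have there
$$|\nabla\tau_\varepsilon|\le(1+2/c_0)|\nabla\mathscr Lu_\varepsilon| .$$
In (3.7), let $\eta$ be a function of the distance to $D$ that drops linearly from one to zero in a shrinking neighbourhood of $\Gamma_\sigma$. Lebesgue differentiation in $\sigma$ gives (3.8).

*Step 3: the region $m\le1$.* Choose $\chi\in C_c^\infty(-2M,2M)$ equal to one on $[-M,M]$, and $\eta\in C_c^\infty(D)$ equal to one on $K$. Put $w=\eta\chi(\omega-t)\chi(m)E$. Since $\partial E=i\bar\partial\omega$,
$$|\partial w|\le C\big(1+|\nabla\omega|+1_{\{m>1\}}|\nabla E|\big),$$
and $\partial w$ vanishes outside the set in (3.6). By (1.2), (3.6) and (3.8), $\|\nabla w\|=\|\partial w\|\le C$. On the set in (3.5), $\nabla w=\nabla E$ a.e. □

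Estimate (3.5) treats each range of the vorticity separately. We must still exclude a pattern of many small blocks with different rotations. This is done by a Korn inequality for convergence in measure. Its proof uses the following theorem of Bourgain and Brezis [4]. On the unit disc $B$, every real $g\in L^2(B)$ with zero mean can be written as
$$g=\operatorname{div}Y,\qquad Y\in H_0^1(B)^2,\qquad \|Y\|_{L^\infty}+\|\nabla Y\|_{L^2}\le C\|g\|_{L^2}. \tag{3.9}$$
Estimates of Bourgain–Brezis type were used to prove a different Korn inequality in [12].

**Lemma 3.4.** *Let $\omega\in H^1(B)$ and $E\in H^1(B)^2$ satisfy $\partial E=i\bar\partial\omega$. Put $N_t=\{|E|<2,\ |\omega-t|<1\}$, and suppose that $\int_{N_t}|\nabla E|^2dx\le C_0$ for every $t$. Then, for some $t$,*
$$\int_B\min(1,|\omega-t|^2)\,dx\le C(1+C_0)\int_B\min(1,|E|^2)\,dx,$$
*with an absolute constant $C$.*

**Proof.** Fix a real $\alpha\in C_c^\infty(\{|E|<2\})$ equal to one for $|E|\le1$, and a non-zero real $\chi\in C_c^\infty(-1,1)$. Let $g_t=\alpha(E)\chi(\omega-t)$. Since $\bar\partial\omega=-i\partial E$,
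$$\bar\partial g_t=\partial P_t+R_t,\qquad P_t=-i\alpha\chi'E,\qquad R_t=\chi\,\bar\partial(\alpha(E))+iE\,\partial(\alpha\chi').$$
Here $|P_t|\le C|E|1_{N_t}$ and $|R_t|\le C|E||\nabla E|1_{N_t}$.

Let $\langle g_t\rangle$ be the mean of $g_t$. Test the identity with the field $Y$ that (3.9) associates with $g_t-\langle g_t\rangle$. This gives
$$\|g_t-\langle g_t\rangle\|_{L^2}^2\le C\big(\|P_t\|_{L^2}+\|R_t\|_{L^1}\big)^2\le C(1+C_0)\int_{N_t}|E|^2dx.$$
Integrating in $t$, we find
$$\int_B\int_B\int_{\mathbb R}|g_t(x)-g_t(y)|^2dt\,dx\,dy\le C(1+C_0)\int_B\min(1,|E|^2)\,dx.$$
If $|E(x)|\le1$ and $|E(y)|\le1$, the inner integral is at least $C^{-1}\min(1,|\omega(x)-\omega(y)|^2)$. The remaining pairs $(x,y)$ have measure at most $2|B|\int_B\min(1,|E|^2)\,dx$. Take $t=\omega(y)$ for a suitable $y$. □

**Proof of Theorem 2.3.** We work along the sequence of Lemma 3.1. By (1.4), $\mathscr Lu=0$ a.e. on $\{|z^*|<1\}$. So almost every $x_0\in D\cap\{|z^*|<1\}$ has the following properties: it is an $L^2$-Lebesgue point of $z^*$ and of $\mathscr Lu$, the respective values are $z_0$ with $|z_0|<1$ and $0$, and it is not an atom of $\operatorname{curl}f$. We construct a multiplier that is uniformly below the yield limit near such a point.

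*Step 1: rescaling.* Use the variable $y=(x-x_0)/r$. Keep the values of $E,\omega,z_\varepsilon,\tau_\varepsilon$, and replace $f$ by $rf(x_0+ry)$. This preserves (3.1) and the bound (3.5). Below, $o(1)$ denotes a quantity that vanishes when first $\varepsilon\to0$ and then $r\to0$. With $B$ the unit disc, we have
$$\|\tau_\varepsilon-z_0\|_{L^2(B)}+\|z_\varepsilon-z_0\|_{L^2(B)}+\|f\|_{L^2(2B)}+|\operatorname{curl}f|(2B)=o(1).$$
Put $E_0=\zeta^{-1}(z_0)$. By continuity of $\zeta^{-1}$ at $z_0$, $\int_B\min(1,|E-E_0|^2)\,dy=o(1)$. Apply Lemma 3.3 with $M=|E_0|+2$, and Lemma 3.4 to the pair $(\omega,E-E_0)$. For a suitable $t$, the function
$$\beta=\min\big(1,\ |E-E_0|+|\omega-t|\big)$$
then satisfies
$$\|\beta\|_{L^2(B)}=o(1),\qquad \int_B\big(|\nabla\beta|^2+1_{\{\beta<1\}}|\nabla E|^2\big)dy\le C. \tag{3.10}$$

*Step 2: an Airy function.* Let $\tilde f$ be $f$ multiplied by a fixed cut-off function supported in $2B$ and equal to one on $B$. With the fundamental solution $\mathcal G=(8\pi)^{-1}|y|^2\log|y|$ of $\Delta^2$, define
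$$\tau^f=-i\,(\bar\partial^2\mathcal G)*\operatorname{curl}\tilde f .$$
Then $\operatorname{Im}\partial^2\tau^f=-\operatorname{curl}f$ in $B$. The kernel $\bar\partial^2\mathcal G=y/(4\pi\bar y)$ is bounded, and $\tilde f\mapsto\nabla\tau^f$ is a bounded Fourier multiplier. Thus
$$\|\tau^f\|_{L^\infty}+\|\nabla\tau^f\|_{L^2}=o(1).$$

The field $\tau'=\tau_\varepsilon-z_0-\tau^f$ has $\operatorname{curl}\partial\tau'=0$ in $B$. It is therefore in equilibrium with a pressure of zero mean, whose $L^2$ norm is at most $C\|\tau'\|_{L^2(B)}$ by Nečas' inequality. A constant multiple of the Airy function of this stress is a real function $\phi\in H^3(B)$ with
$$\tau'=\bar\partial^2\phi,\qquad \|\phi\|_{H^2(B)}=o(1),\qquad |\nabla^3\phi|\le C|\nabla\tau'|\le C\big(|\nabla E|+|\nabla\tau^f|\big). \tag{3.11}$$
The pointwise bound holds because all third derivatives of $\phi$ are combinations of $\partial\tau'$, $\bar\partial\tau'$ and their conjugates.

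*Step 3: replacing the stress inside a circle.* By (3.10), (3.11) and Fubini's theorem, there is a concentric disc $B'$, with radius in $(1/2,1)$, such that
$$\int_{\partial B'}\big(\beta^2+\phi^2+|\nabla\phi|^2+|\nabla^2\phi|^2\big)ds=o(1),$$
$$\int_{\partial B'}\big(|\nabla\beta|^2+1_{\{\beta<1\}}|\nabla E|^2+|\nabla\tau^f|^2\big)ds\le C.$$
Interpolation on the circle gives $\sup_{\partial B'}\beta=o(1)$. Hence $\beta<1$ on the whole circle, and (3.11) yields $\int_{\partial B'}|\nabla^3\phi|^2ds\le C$.

Interpolating again, we see that the Cauchy data $(\phi,\partial_n\phi)$ are $o(1)$ in $C^{2,1/4}(\partial B')\times C^{1,1/4}(\partial B')$. They therefore have an extension $\hat\phi$ to $B'$ with $\|\hat\phi\|_{C^2}=o(1)$. Define
$$\hat\tau_\varepsilon=z_0+\tau^f+\bar\partial^2\hat\phi\ \text{ in }B',\qquad \hat\tau_\varepsilon=\tau_\varepsilon\ \text{ elsewhere}.$$
Since $\hat\phi-\phi\in H_0^2(B')$ is real, (1.1) shows that $\hat\tau_\varepsilon-\tau_\varepsilon$ is orthogonal to $\mathscr Lv$ for every divergence-free $v\in H^1$.

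*Step 4: passage to the limit.* Put $\vartheta=(1+|z_0|)/2<1$. Fix $r$ so small that $|\hat\tau_\varepsilon|\le\vartheta$ in $B'$ for all small $\varepsilon$, and return to the variable $x$. Throughout $\Omega$ we have $|\hat\tau_\varepsilon|\le1+|\mathscr Lu_\varepsilon|$. A weak limit $\hat\tau$ of $\hat\tau_\varepsilon$ thus satisfies
$$|\hat\tau|\le1+|\mathscr Lu|\ \text{ in }\Omega,\qquad |\hat\tau|\le\vartheta\ \text{ in }B(x_0,r/2),$$
and $(\hat\tau,\mathscr Lv)=(\mathscr Lu+z^*,\mathscr Lv)$ for every divergence-free $v\in H^1(\Omega)^2$. With $v=u$,
$$\int_\Omega\hat\tau\cdot\mathscr Lu\,dx=\int_\Omega(1+|\mathscr Lu|)\,|\mathscr Lu|\,dx .$$
This forces $\hat\tau=\mathscr Lu+\mathscr Lu/|\mathscr Lu|$ wherever $\mathscr Lu\ne0$. Consequently $\hat z=\hat\tau-\mathscr Lu$ belongs to $S$. On $B(x_0,r/2)$ we have $\mathscr Lu=0$ and $|\hat z|\le\vartheta$.

Let $O$ be the union of the discs $B(x_0,r/2)$. Choose a countable subcover, with multipliers $\hat z_1,\hat z_2,\dots$ (repetitions allowed), and put $z^\circ=\sum_k2^{-k}\hat z_k$. If $O$ is empty, put $z^\circ=z^*$. Then (a) holds. Since $|z^*|=1$ a.e. in $D\setminus O$, (b) follows from Lemma 3.1. □

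## 4. Examples

**Example 4.1 (Periodic flows).** On $(\mathbb R/2\pi\mathbb Z)^2$ take $f=(2\sin x_2,0)$. The solution is a shear flow with stress $\tau=2i\cos x_2$, and it is rigid in the bands $|\cos x_2|<1/2$. Inside a band one may add $\bar\partial^2\phi$ to the stress, for any real $\phi$ supported in a fixed small disc with $\|\nabla^2\phi\|_{L^\infty}$ small. Rapidly oscillating $\phi$ show that $S$ is not compact in $L^2$. The norm convergence in Theorem 2.2 is therefore not a consequence of compactness of $S$.

Case (i) of (A) also covers every buoyancy force $f=(0,-\varrho)$ with density $\varrho\in BV(\Omega)$. An instance is a periodic array of heavy drops of finite perimeter, with the same rheology as the surrounding fluid.

**Example 4.2 (A rectangle with free-slip walls).** Let $\Omega$ be a rectangle, let $u_D=0$, and let $V$ consist of the divergence-free $H^1$ fields with zero normal component. Suppose that $f\in L^2(\Omega)^2$ and that $\operatorname{curl}f$ is a finite measure on $\Omega$.

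Reflect $u$ and $f$ across the sides, the normal components oddly and the tangential components evenly. Reflect multipliers with complex conjugation. This produces a solution of a periodic problem. The curl of the reflected force is the odd extension of $\operatorname{curl}f$, so it is a finite measure.

Apply Theorem 2.3 on the torus, average $z^\circ$ over the reflections, and restrict $z^\circ$ and $O$ to $\Omega$. This gives (a) and (b) with $D=\Omega$. Section 2 uses (A) only through these two statements. Hence Theorems 2.2 and 2.6 hold on the whole rectangle.

**Example 4.3 (Interior plugs).** In the Dirichlet case, suppose that $f$ is as in (A) and that $|\mathscr Lu|$ is continuous in $\Omega$; see [10,11] for the regularity theory. Every compact connected component of $\{\mathscr Lu=0\}$ lies in a smooth open set $D\Subset\Omega$ whose boundary misses $\{\mathscr Lu=0\}$. This $D$ satisfies (ii). The computed stress therefore converges in norm near every such component, whatever its shape.

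**Example 4.4 (A rough load).** Theorem 2.3 fails for general $l\in V'$. On $(\mathbb R/2\mathbb Z)^2$, let $I\subset(0,1)$ be open and dense with $|I|<1$, and put
$$z=i\,(1_I-1_{-I})(x_2),\qquad l(v)=(z,\mathscr Lv).$$
Then $u=0$ and $z\in S$. Moreover, $z=\mathscr Lv$ for a shear flow $v\in V$. Every $z'\in S$ thus satisfies $(z',z)=\int_\Omega|z|\,dx$, so $|z'|=1$ a.e. on an open dense set. Property (a) forces $O=\emptyset$, and then $z$ violates (b).
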